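# Limits of Precision for the Generic Abstract Interpreter

Claude

*Autonomous unpublished manuscript*

## Abstract

Cousot's generic abstract interpreter takes an abstraction of the integers as a parameter. Darais and Van Horn verified it using constructive Galois connections, whose instances can be executed. We ask how precise an instance can be, and whether requiring it to be executable costs precision.

We answer both questions for the operators +, −, ×, and truncating / and %. First consider loop-free analyses that apply a fixed sequence of joins, meets, and forward and backward operators to inputs such as intervals and congruences. Here there is no cost. If any value abstraction excludes a result, then so does one that records only small constants, signs and residues. Consequently, a single constructive Galois connection with a decidable order is as precise as every other, and no countable classical Galois connection matches it. For forward expressions, we prove a search bound and show that querying this instance is NP-complete.

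With loops there is a cost, even without tests. We construct a loop using only +, − and × that is verified by a finite classical Galois connection and by no instance with decidable concretizations. The oracles that close this gap are exactly those of PA degree.

## 1. Introduction

A generic abstract interpreter is proved sound once and instantiated many times. In Cousot's design [2], the user supplies an abstraction of values and sound abstract operators, and receives a static analyzer. Darais and Van Horn [4] mechanize this design by replacing the classical abstraction function α with a pure extraction function η. They also prove that every Kleisli Galois connection has such an η.

That theorem concerns which connections can be *written down*. It leaves open what the resulting analyzers can *prove*. A classical abstraction may use any sets of integers, including undecidable ones. Can it prove more than an executable abstraction? Is there a best choice of the parameter?

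The usual undecidability argument does not settle this. The best specification of an expression is uncomputable already for signs, by Matiyasevich's theorem [12]. But no instance of the calculated interpreter meets that specification, because the interpreter treats two occurrences of a variable independently. Our question concerns what remains after that loss.

Without loops, the answer is a local–global principle: a result that cannot be excluded by size, sign and congruence cannot be excluded by any value abstraction. With loops the principle fails, and no family of decidable sets can take the place of congruences.

***Contributions*** For the operators above, we prove:

1. a local–global principle and a decision procedure for the loop-free analyses defined in section 2, which include backward analysis of tests (theorem 1);
2. that these analyses have a most precise effective instance, which no countable classical instance matches (theorems 2 and 3);
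3. a search bound and NP-completeness for forward expressions (theorem 4); and
4. an exact characterization of the oracles needed to match classical instances on test-free loops (theorem 5).

The proofs are on paper and use classical logic. They have not been mechanized.

## 2. The Generic Abstract Interpreter

Values are integers, and ⊕ ranges over +, −, ×, /, %. Division truncates toward zero, $x \% y = x-y(x/y)$, and both are undefined for $y=0$. The unary operators of [4] are special cases.

Let $R_\oplus\subseteq\mathbb Z^3$ be the graph of ⊕. For $i\in\{1,2,3\}$, let $\oplus_i(X,Y)$ be the set of $i$-th coordinates of those triples in $R_\oplus$ whose other two coordinates lie in $X$ and $Y$, in that order. The *forward* operator $\oplus_3$ is written infix. The *backward* operators $\oplus_1,\oplus_2$ are used to analyze tests [2].

***Terms*** A *primitive* $f$ is ∪, ∩, or some $\oplus_i$. Terms are

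$$t ::= n \mid \mathit{rand} \mid \mathit{nat} \mid f(t,t).$$

A term denotes a set $[\![t]\!]$, where the leaves denote $\{n\}$, ℤ and ℕ. Signs, intervals and congruences are all denoted by terms. A *forward expression* is a term whose primitives are all forward operators.

By a *loop-free analysis* we mean the evaluation of a term in an abstract domain. This covers the interpreter of [4] whenever its inputs are given by terms: substitute them for the variables. It also covers loop-free programs analyzed with a fixed number of passes through each test:

- Assignments substitute terms, and branches merge by ∪.
- If $x,y$ have terms $s,t$, the test $x<y$ refines $s$ to $s\cap(t-1-\mathit{nat})$.
- Backward operators pass such refinements to operands.
- The term $s+0\times t$ propagates emptiness from $t$ to $s$.

The set $[\![t]\!]$ is not the collecting semantics of the program. For unknown $x$, the expression $x-x$ becomes $\mathit{rand}-\mathit{rand}$.

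***Instances*** A constructive Galois connection on ℤ consists of a poset $V$, a function $\eta:\mathbb Z\to V$ and a monotone $\gamma:V\to\wp(\mathbb Z)$ such that

$$n\in\gamma(a)\iff\eta(n)\sqsubseteq a.$$

An *instance* adds sound abstract values for *rand* and *nat*, and monotone operators $f^\sharp$ with $f(\gamma(a),\gamma(b))\subseteq\gamma(f^\sharp(a,b))$. Interpreting literals by η gives each term a value $t^\sharp$. By induction,

$$[\![t]\!]\subseteq\gamma(t^\sharp).\tag{1}$$

An instance is *classical* if γ has a left adjoint $\alpha:\wp(\mathbb Z)\to V$. The image of γ is then closed under arbitrary intersections.

An instance is *effective* if $V$ is a decidable set of codes, η and the operators are computable, and ⊑ is decidable. Then $n\in\gamma(a)$ is decidable, so the analyzer's output can be queried.

***Residue instances*** For $k\ge1$, write $x\approx_k y$ if $x=y$, or if $x,y$ have the same sign, exceed $k$ in absolute value, and are congruent modulo $k$. The finite classical instance $C_k$ consists of the unions of $\approx_k$-classes. Its η sends an integer to its class, and $f^\sharp(X,Y)$ is the union of the classes meeting $f(X,Y)$. It represents *rand* and *nat* exactly. Write $[\![t]\!]_k$ for the value of $t$ in $C_k$.

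**Lemma 1** (Residues-effective). *$C_k$ is effective, uniformly in $k$.*

*Proof.* We must decide whether $R_\oplus$ meets a product of three classes. This is a Presburger question for + and −. It is also one when an operand's class is a singleton, since $c/y=0$ and $c\%y=c$ for $|y|>|c|$.

Otherwise, up to sign, the operands range over $\{x>k: x\equiv x_0\}$ and $\{y>k:y\equiv y_0\}$, with congruences modulo $k$. Their products lie in one class. Taking $y$ large shows that their quotients fill ℕ. By the Chinese remainder theorem, their remainders are exactly the $z\in\mathbb N$ with $z\equiv x_0$ modulo $\gcd(y_0,k)$. □

## 3. A Most Precise Instance

The sets $[\![t]\!]$ need not be ultimately periodic. For example, $(2+\mathit{nat})\times(2+\mathit{nat})$ denotes the composite numbers. Membership in a difference of two such sets is a Diophantine problem with no evident bound on its unknowns. Nevertheless, residue instances settle every membership question.

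**Theorem 1** (Local–global). *For every term $t$,*

$$[\![t]\!]=\bigcap_{k\ge1}[\![t]\!]_k .$$

*Hence, if any instance has $n\notin\gamma(t^\sharp)$, some residue instance does. Given $t$ and $n$, it is decidable whether $n\in[\![t]\!]$.*

The proof is in section 5. The theorem depends on the choice of primitives. If squaring were a primitive, then $(1+\mathit{nat})^2-2\times(1+\mathit{nat})^2$ would omit 0. Every $C_k$ would still report 0, because the multiples of $k$ exceeding $k$ are closed under squaring and doubling.

Theorem 1 also decides solvability of systems of constraints $u\oplus v=w$, $u\ge0$ and $u=n$ whose variable–constraint incidence multigraph is a forest. Root each tree at a variable and read it as a term.

### 3.1 The Term Instance

Let $V$ be the set of terms, with $\eta(n)=n$, $\gamma(t)=[\![t]\!]$ and $f^\sharp(s,t)=f(s,t)$. The leaves *rand* and *nat* represent themselves. Define $s\sqsubseteq t$ inductively to hold when:

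- $s=t$;
- $s$ is a literal in $[\![t]\!]$; or
- $s=f(s_1,s_2)$ and $t=f(t_1,t_2)$, with $s_1\sqsubseteq t_1$ and $s_2\sqsubseteq t_2$.

Thus $s\sqsubseteq t$ means that $s$ results from evaluating some subterms of $t$.

**Theorem 2** (Most-precise). *This is an effective instance. On every term, its concretized result is contained in that of every instance.*

*Proof.* By induction, $s\sqsubseteq t$ implies $[\![s]\!]\subseteq[\![t]\!]$. Hence γ is monotone, and $\eta(n)\sqsubseteq t$ iff $n\in[\![t]\!]$.

For transitivity, suppose $s\sqsubseteq t\sqsubseteq u$, with neither step an equality. If $s$ is a literal, it lies in $[\![u]\!]$. Otherwise both steps use the third rule, and induction applies. Antisymmetry holds because a strictly smaller term has fewer non-literal nodes.

The third rule makes the operators monotone, and theorem 1 makes the order decidable. Finally $t^\sharp=t$, so (1) gives the comparison. □

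### 3.2 Classical Instances

The term instance needs best abstractions of single integers only. Asking for best abstractions of all sets rules out any countable carrier of the same precision.

**Theorem 3** (Classical-size). *A classical instance with $\gamma(e^\sharp)=[\![e]\!]$ for all forward expressions $e$ over literals and rand has at least $2^{\aleph_0}$ elements.*

*Proof.* For a prime $p$, the expression $2p\times\mathit{rand}+p+(\mathit{rand}\%p)$ denotes $\mathbb Z\setminus2p\mathbb Z$. So, for every set $S$ of primes, the image of γ contains $\bigcap_{p\in S}(\mathbb Z\setminus2p\mathbb Z)$. For a prime $q$, this set contains $2q$ iff $q\notin S$. These sets are therefore distinct. □

### 3.3 The Cost of a Query

An *evaluation* of a forward expression chooses a value for each leaf so that all operations are defined. The *weight* of the expression is a product over its leaves: a literal $n$ contributes $\max(2,|n|)$, and any other leaf contributes 2.

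**Theorem 4** (Search-bound). *Let $e$ be a forward expression with $\ell$ leaves and weight $W$. If $n\in[\![e]\!]$, some evaluation with result $n$ has all leaf values bounded in absolute value by*

$$(|n|+1)\,W^{8\ell^3}.$$

*With integers in binary, deciding $n\in[\![e]\!]$ for forward expressions is NP-complete.*

The proof is in section 6.

## 4. Loops Without Tests

A *loop* is a program of the form

```
x1 := c1; ...; xp := cp;
while * do (choose one of finitely many assignments xi := e);
assert e0 ≠ 0
```

The $c_i$ are literals, the number of iterations is arbitrary, and expressions use literals, variables, *rand* and forward operators. Let $\mathit{eval}^\sharp$ be the compositional interpreter of [4]. An instance *verifies* the loop if some abstract environment $\rho^\sharp$ satisfies:

- $c_i\in\gamma(\rho^\sharp(x_i))$ for each $i$;
- $\gamma(\mathit{eval}^\sharp[e](\rho^\sharp))\subseteq\gamma(\rho^\sharp(x_i))$ for each assignment $x_i:=e$; and
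- $0\notin\gamma(\mathit{eval}^\sharp[e_0](\rho^\sharp))$.

This definition allows any iteration or widening strategy for finding $\rho^\sharp$.

For $i=0,1$, let $K_i=\{n:\varphi_n(n)=i\}$, where $\varphi_n$ is the $n$-th partial computable function. An oracle has *PA degree* if it computes a set containing $K_0$ and disjoint from $K_1$. Equivalently, it computes a member of every nonempty $\Pi^0_1$ subset of $2^{\mathbb N}$. Such oracles are never computable, and some of them do not compute the halting problem [10, 18].

**Theorem 5** (Loops). *There is a loop $L$, using only literals, variables, +, − and ×, such that the following are equivalent for every oracle $D$:*

1. *$L$ is verified by an instance in which every set $\gamma(a)$ is $D$-computable.*
2. *Every loop verified by some instance is verified by a finite classical instance with $D$-computable η.*
3. *$D$ has PA degree.*

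*In particular, a finite classical instance verifies $L$, and no effective instance does. Deciding whether some instance verifies a given loop is $\Pi^0_1$-complete.*

The construction cannot use tests to discard incorrect computations, and the analysis loses all correlations between variables. Every check must therefore be made by the one final subtraction.

### 4.1 Certificates

A *certificate* assigns a set $I_u\subseteq\mathbb Z$ to each variable and subexpression $u$ of a loop. It must satisfy the closure conditions

$$n\in I_n,\quad I_{\mathit{rand}}=\mathbb Z,\quad I_u\oplus I_v\subseteq I_{u\oplus v},\quad c_i\in I_{x_i},\quad I_e\subseteq I_{x_i}\ \text{ for each } x_i:=e,$$

together with $0\notin I_{e_0}$.

**Lemma 2** (Certificates). *A verifying instance yields a certificate whose sets are in the image of γ. A certificate yields a verifying finite classical instance whose η is computable from it.*

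*Proof.* For the first claim, take $I_u=\gamma(\mathit{eval}^\sharp[u](\rho^\sharp))$.

For the second, let $V$ consist of all intersections of the sets $I_u$, including ℤ. Let $\alpha(X)$ be the least member containing $X$, and put $\eta(n)=\alpha(\{n\})$ and $f^\sharp=\alpha\circ f$. With $\rho^\sharp(x)=I_x$, induction gives $\mathit{eval}^\sharp[u](\rho^\sharp)\subseteq I_u$. □

The closure conditions have a least solution, which is computably enumerable uniformly in the loop. A certificate exists iff this solution has $0\notin I_{e_0}$.

### 4.2 Computations as Words

Take counter machines $M_0,M_1$ such that $M_i$ halts on input $n$ iff $n\in K_i$ [14]. Their transitions increment a counter, decrement a positive counter, or check that a counter is zero. The first counter holds the input, and the others start at zero.

Give each counter two *channels*. Number the channels of both machines together by $\kappa=0,\dots,h-1$. The alphabet has a blank □, a letter ι, and letters $a_\kappa,b_\kappa,c_\kappa,d_\kappa$ for each channel. A channel stores the value $v$ as a distance $2v+1$ from $a$ to $b$, and reads it back as the distance from $c$ to $d$.

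A word of the language $\mathcal L_i$ has three parts.

1. It begins with $a\,\square^{2n}\,b\,\iota$ on the first channel of the input counter, followed by $ab$ on the first channel of every other counter. These channels become *current*. We call $n$ the word's input.

2. It follows a control path of $M_i$ from start to halt. Each transition contributes a word from the table below, with any $j\ge0$. Unprimed letters use the counter's current channel. Primed letters use its other channel, which then becomes current.

3. It ends with a word $c\,\square^j\,d$, for some $j\ge0$, on each current channel.

| Transition | Word | Distance read | Distance stored |
|---|---|---|---|
| increment | $a'\,c\,\square^j\,d\,b'$ | $j+1$ | $j+3$ |
| decrement | $c\,a'\,\square^j\,b'\,d$ | $j+3$ | $j+1$ |
| zero | $c\,d\,a'\,b'$ | $1$ | $1$ |

The language $\mathcal L_i$ is regular, and the letters of each channel occur in the pattern $(abcd)^*$. Counting from zero, ι occurs at position $2n+2$.

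Call a word *matched* if, in every group $abcd$ of every channel, the distance from $a$ to $b$ equals that from $c$ to $d$. By the table, $\mathcal L_i$ has a matched word with input $n$ iff $n\in K_i$.

### 4.3 Words as Integers

Put $T=4h+1$ and $\beta=2^T$. Assign weights $w(\square)=0$ and $w(\iota)=1$, and give $a_\kappa,b_\kappa,c_\kappa,d_\kappa$ the weights $2^{4\kappa+1},\dots,2^{4\kappa+4}$. The *value* of a word $\sigma_0\sigma_1\cdots$ is $\sum_s w(\sigma_s)\beta^s$.

Take disjoint finite automata for $\mathcal L_0,\mathcal L_1$, with start states $q_0,q_1$, such that every state accepts some word. The loop $L$ has variables $P$, $C$, and $U_q$ for each state $q$. Initially $P=1$, $C=0$, and $U_q$ is the value of some word accepted from $q$. Its assignments are

$$\begin{aligned}
P&:=\beta\times P\\
C&:=\beta\times C\\
C&:=\beta\times C+(1+2\times P)\times(1+4\times P)\\
U_q&:=w(\sigma)+\beta\times U_{q'} &&\text{for each transition } q\xrightarrow{\sigma}q'\\
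U_q&:=0&&\text{for each accepting state } q.
\end{aligned}$$

Its assertion is $E_0-E_1\ne0$, where

$$E_i=U_{q_i}-\sum_{\kappa\text{ a channel of }M_i}2^{4\kappa+1}\times C.$$

In the least solution of the closure conditions, $P$ holds the powers of β, and $U_q$ holds the values of words accepted from $q$. The set for $2^{4\kappa+1}\times C$ consists of finite sums of *blocks*

$$2^{4\kappa+1}\beta^s(1+2\beta^u)(1+4\beta^v)
=w(a_\kappa)\beta^s+w(b_\kappa)\beta^{s+u}+w(c_\kappa)\beta^{s+v}+w(d_\kappa)\beta^{s+u+v},\tag{2}$$

with $u,v\ge0$ and pairwise distinct starting positions $s$. Each block has four *markers*, and its $a$-to-$b$ and $c$-to-$d$ distances agree. Blocks may overlap, so we must rule out false matches caused by carries.

Let $X_i$ be the set for $E_i$ in the least solution.

**Lemma 3** (Decoding). *$\beta^{2n+2}\in X_i$ iff $n\in K_i$. Moreover, $X_0\cap X_1=\varnothing$.*

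*Proof.* If $n\in K_i$, take a matched word with input $n$ and subtract one block for each group. Only the contribution $\beta^{2n+2}$ of ι remains.

Now suppose an element of $X_0$ equals an element of $X_1$. Expand both into the powers of 2 contributed by individual letters and markers. Replace each $2^p$ by $\tau^p$ and subtract the two expansions. This gives $F\in\mathbb Z[\tau]$ with $F(2)=0$. The residue of an exponent modulo $T$ determines which letter can occur there.

We claim $F=0$. Otherwise, let $p$ be the least exponent with a nonzero coefficient. That coefficient is even, because $F(2)=0$.

If $p$ belongs to ι, the coefficient is a difference of two bits. Otherwise $p$ belongs to one channel of one machine. Up to sign, the coefficient is a bit from that machine's word minus the number of the channel's markers at $p$. This number is at most one:

- For $a$-markers, the starting positions are distinct.
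- Any other marker at $p$ belongs to a block that is *open* at $p$, meaning that its $a$-marker is below $p$ and its $d$-marker is not. The number of open blocks is the number of $a$-markers below $p$ minus the number of $d$-markers below $p$. All lower coefficients vanish, so this equals the corresponding difference for the letters of the word, which is 0 or 1.

In all cases the coefficient is ±1, a contradiction. Hence $F=0$.

On every channel, markers and letters therefore coincide with multiplicity. The same count shows that at most one block is open at any exponent. So the blocks are exactly the successive groups $abcd$, and both words are matched by (2). Their letters ι have the same position, so they have the same input. That input lies in $K_0\cap K_1$, which is impossible.

Finally, suppose $\beta^{2n+2}\in X_i$. Repeat the argument with $\tau^{T(2n+2)}$ in place of the other expansion. It yields a matched word with input $n$. □

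*Proof of theorem 5.* By lemma 3, the least solution for $L$ is a certificate. By lemma 2, some instance verifies $L$, so condition 2 implies condition 1.

Under condition 1, $L$ has a certificate of $D$-computable sets. Its sets $I_{E_0}\supseteq X_0$ and $I_{E_1}\supseteq X_1$ are disjoint. Hence $\{n:\beta^{2n+2}\in I_{E_0}\}$ contains $K_0$ and avoids $K_1$, giving condition 3.

The certificates of any loop form a $\Pi^0_1$ class, since they are defined by a computable list of conditions on finitely many bits each. Lemma 2 then shows that condition 3 implies condition 2.

Verifiability is $\Pi^0_1$ by section 4.1. Replacing the assertion of $L$ by $E_0-\beta^{2n+2}\ne0$ gives a loop that is verifiable iff $n\notin K_0$. Since $K_0$ is $\Sigma^0_1$-complete, this proves hardness. □

## 5. Foundations of the Local–Global Principle

We prove theorem 1 by strengthening it. Whenever the residue instances report values converging to a point at infinity, the true set is dense near that point. Density is the right hypothesis because, unlike being infinite, it survives intersection.

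### 5.1 Limits and Density

A *limit* is either an integer, called *finite*, or a sign together with compatible residues modulo every $m\ge1$, called *infinite*. A sequence converges to an integer if it is eventually that integer. It converges to an infinite limit if it tends to infinity with that sign and, for each $m$, eventually has the given residue. By diagonalization, every integer sequence has a convergent subsequence.

A *ray* is a set $\{a+ds:s\in\mathbb N\}$ with $d>0$. A set $X$ is *dense in $r$ mod $m$* if every ray inside that residue class contains a ray inside $X$. We say that $X$ *covers* a limit ξ if:

- ξ is finite and $\xi\in X$;
- ξ is positive infinite and $X$ is dense in ξ mod $m$ for some $m$; or
- ξ is negative infinite and $-X$ covers $-\xi$.

The modulus $m$ can be replaced by any multiple. Covering passes to supersets, and density ignores finitely many elements.

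**Lemma 4** (Density). *If $X$ and $Y$ cover ξ, so does $X\cap Y$, which is therefore nonempty. If ξ is positive infinite and $p>0$, then images and preimages under $v\mapsto pv+q$ carry covers of ξ to covers of $p\xi+q$ and back.*

*Proof.* The first claim is immediate for finite ξ. For infinite ξ, use a common modulus, find a subray in $X$, and then a subray of that in $Y$.

If $X$ is dense in $r$ mod $m$, then $pX+q$ is dense in $pr+q$ mod $pm$. If $Y$ is dense in $pr+q$ mod $m$, its preimage is dense in $r$ mod $m$. Both statements follow by transporting rays along the map. □

**Lemma 5** (Products). *Let $m,m',M\ge1$ and $r\equiv xy\pmod{mm'}$. There are $x'\equiv x\pmod m$ and $y'\equiv y\pmod{m'}$ with $x'y'\equiv r\pmod M$.*

*Proof.* Put $g=\gcd(ym,xm',mm')$, which divides $r-xy$. Write

$$(x+ms)(y+m't)-xy=g(\lambda s+\mu t+\nu st),\qquad\gcd(\lambda,\mu,\nu)=1.$$

By the Chinese remainder theorem, it suffices that the bracket take every value modulo each prime power $p^j$. If $p\nmid\lambda$, set $t=0$. If $p\nmid\mu$, set $s=0$. Otherwise $p\nmid\lambda+\nu$, and we set $t=1$. In each case the remaining variable has an invertible coefficient. □

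***Removing signs*** Let $(x,y,z)\in R_\oplus$, and take signs $\epsilon_1,\epsilon_2$ with $\epsilon_1x,\epsilon_2y\ge0$. Put $\epsilon_3=\epsilon_1\epsilon_2$ for × and /, and $\epsilon_3=\epsilon_1$ for %. For + and −, let $\epsilon_3$ be the sign attached to a summand, $x$ or $\pm y$, of largest absolute value.

Then $\epsilon_3z\ge0$, and $(|x|,|y|,|z|)$ lies in the graph of an operation on ℕ: addition, partial subtraction in one of its two orders, multiplication, div or mod. Moreover, restoring the three signs sends *every* triple of that graph into $R_\oplus$.

### 5.2 Operators Preserve Covering

**Lemma 6** (Transfer). *Suppose a sequence in $R_\oplus$ converges coordinatewise to three limits. If two sets cover the limits other than the $i$-th, then applying $\oplus_i$ to them gives a set covering the $i$-th.*

*Proof.* Pass to a subsequence and remove signs. After permuting coordinates in the case of subtraction, we have one of the relations

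$$x+y=z,\qquad xy=z,\qquad x\ \mathrm{div}\ y=z,\qquad x\bmod y=z$$

on ℕ. Call the limits $\xi,\upsilon,\zeta$. Two covering sets among $X,Y,Z\subseteq\mathbb N$ are given, and the remaining coordinate is the *output*. Let $m$ be a common modulus for the given sets with infinite limits.

*At least two limits are finite.* If all three are finite, they satisfy the relation. Otherwise, fix the two finite coordinates. The possible values of the third form an infinite set, which for each of the four relations is a ray. This ray contains a sequence converging to the third limit, so it covers that limit. If the third coordinate is the output, we are done. If not, the ray meets the given set by lemma 4, so the finite output limit is attained.

*Exactly one limit is finite, and it is a summand, a factor, or the divisor of div.* Call it $c$. If it is a factor, it is nonzero. Along a subsequence, the other two coordinates satisfy one equation $u=pv+q$ with $p>0$. Up to symmetry, this equation is $z=y+c$, or $z=cy$, or $x=cz+q$ with $0\le q<c$, and it implies the relation. Lemma 4 transfers covering in either direction. If $c$ is the output, transfer one given set and intersect it with the other.

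There remain addition and multiplication with three infinite limits, and div and mod with $\xi,\upsilon$ infinite.

*Addition.* By symmetry, assume $Y$ is given. Pick $y'\in Y$ with $y'\equiv\upsilon\pmod m$. For output $z$, the set $X+y'$ is dense in ζ mod $m$. For output $x$, the set $(Z-y')\cap\mathbb N$ is dense in ξ mod $m$.

*Multiplication.* For output $z$, take a ray inside ζ mod $m^2$, with first element $r$ and difference $M$. Lemma 5 gives $x'\equiv\xi$ and $y'\equiv\upsilon$ modulo $m$, with $x'y'\equiv r\pmod M$. Choose a positive element of $Y$ in $y'$ mod $M$, and a ray of $X$ in $x'$ mod $M$. Their product is a ray whose tail lies in the given ray.

For output $x$, take any positive $x'\equiv\xi\pmod m$, and a ray of $Y$ in υ mod $m$. Their product is a ray in ζ mod $m$, so it meets $Z$. Thus every such $x'$ is attained. Output $y$ is symmetric.

*Division.* A ray meets every sufficiently long interval of ℕ. Fix $z'\in\mathbb N$, chosen in $Z$ if $Z$ is given. For fixed $y$, the solutions $x$ of $x\ \mathrm{div}\ y=z'$ form an interval of length $y$. For fixed $x$, the solutions $y$ fill $(x/(z'+1),\,x/z']$, which is unbounded if $z'=0$ and otherwise has length tending to infinity with $x$. So for output $x$ or $y$, all large values are attained. For output $z$, every $z'$ is attained.

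*Remainder.* Let $g=\gcd(\upsilon\bmod m,\,m)$. Since $y$ divides $x-z$ along the sequence, $\xi\equiv\zeta\pmod g$.

Suppose $X$ is given. Take any $y'>z'\ge0$ with $y'\equiv\upsilon$ and $z'\equiv\zeta$ modulo $m$. Since $\gcd(y',m)=g$, the natural numbers with $x\equiv z'\pmod{y'}$ and $x\equiv\xi\pmod m$ form a ray. This ray meets $X$. So for output $z$, every such $z'$ is attained, and for output $y$, every sufficiently large such $y'$ is attained.

For output $x$, fix $z'\in Z$ with $z'\equiv\zeta\pmod m$. Take a ray inside ξ mod $m$, with first element $r$ and difference $M$. Units modulo $m/g$ lift to units modulo $M/g$, so some $y_0\equiv\upsilon\pmod m$ has $\gcd(y_0,M)=g$. Choose $y'\in Y$ with $y'>z'$ and $y'\equiv y_0\pmod M$. Then $\gcd(y',M)=g$ divides $r-z'$. The given ray therefore contains a ray of natural numbers whose remainder modulo $y'$ is $z'$. □

*Proof of theorem 1.* One inclusion is (1). For the other, we prove by induction on $t$:

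> If $x_j\in[\![t]\!]_{j!}$ for $j$ in an infinite set, and $x_j$ converges to ξ, then $[\![t]\!]$ covers ξ.

For a literal $n$, eventually $x_j=n$. The sets ℤ and ℕ cover all limits of their own sequences. For ∪, pass to a subsequence lying in one argument. For ∩, use lemma 4.

For $\oplus_i(t_1,t_2)$, each $x_j$ is $\approx_{j!}$-equivalent to the $i$-th coordinate of a triple in $R_\oplus$ whose other coordinates lie in $[\![t_1]\!]_{j!}$ and $[\![t_2]\!]_{j!}$. These $i$-th coordinates also converge to ξ. Pass to a subsequence on which the other coordinates converge, and apply the inductive hypothesis and lemma 6.

Taking a constant sequence gives the required inclusion.

To decide $n\in[\![t]\!]$, run two searches in parallel. One looks for values at the nodes of $t$ that witness membership. The other uses lemma 1 to look for $k$ with $n\notin[\![t]\!]_k$. Exactly one succeeds. □

## 6. Bounding the Search

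For forward expressions, the rays can be chosen small enough to give a search bound.

*Proof of theorem 4.* Fix an evaluation of $e$ with result $n$, and remove signs from the leaves upward. We obtain a tree over ℕ with operations +, partial −, ×, div and mod. Its leaves are constants or range over ℕ. Any evaluation of this tree with result $|n|$ gives an evaluation of $e$ with result $n$ and the same absolute values.

For a node $v$, let $c_v$ be its value in the fixed evaluation, and let $\ell_v,W_v$ be the leaf count and weight of its subtree. Put

$$h_v(M)=(MW_v)^{\ell_v},\qquad H=W^{2\ell},\qquad Q=W^{8\ell^2}.$$

Say that $v$ *yields $t$ at cost $K$* if its subtree has an evaluation with result $t$ and all leaves at most $KQ^{\ell_v}$. To achieve cost $K$ at a node, it suffices to achieve cost $KQ$ at its children.

We prove two statements by induction.

**(S)** The node $v$ yields $c_v$ at cost $c_v+1$.

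**(D)** The node can be labelled *small* or *free*. A small node has $c_v\le W_v$. A free node has a modulus $m_v\le W_v$ with the following property. For every positive multiple $M$ of $m_v$ and every $r\equiv c_v\pmod{m_v}$, there is a ray $a+d\mathbb N$ inside $r$ mod $M$ such that

$$0\le a,d\le h_v(M),\qquad v\text{ yields }a+ds\text{ at cost }M(s+1)\text{ for all }s\in\mathbb N.$$

We call this *the ray of $v$ for $r$ mod $M$*, and $a+ds$ its element of index $s$.

A constant leaf is small. A leaf ranging over ℕ is free with $m_v=1$, $0\le a<M$ and $d=M$. Both satisfy (S).

Now let $v$ have children $A,B$, and write $x,y,z$ for $c_A,c_B,c_v$. We use $h_v(M)\ge4h_A(M)h_B(M)$ and $h_B(M)\ge W_B$. By commutativity, the following four cases are exhaustive.

***Both children are small*** Then $z\le W_AW_B$, so $v$ is small. Statement (S) for the children gives costs at most $W+1\le Q$.

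***$A$ is small, $B$ is free, and the operation is −, div or mod*** Then $z\le x$, so $v$ is small. If $y\le x$, use (S) for both children. Otherwise the operation is div or mod, and any divisor exceeding $x$ gives the same result. Use index $x+1$ in the ray of $B$ for $y$ mod $m_B$, at cost at most $W(W+2)\le Q$.

***$A$ is free and $B$ is small*** Keep the value $y$ at $B$, using (S).

For mod, $v$ is small, and we use the first element of the ray of $A$ for $x$ mod $ym_A$. For multiplication by zero, $v$ is small, and we use the first element of the ray for $x$ mod $m_A$. Both cost at most $W$.

In the other cases $x+1\le2W(z+1)$, so (S) is inherited. The node is free, and its ray for $r$ mod $M$ is obtained as follows.

| Operation | $m_v$ | Take the ray of $A$ for | Then |
|---|---|---|---|
| + | $m_A$ | $r-y$ mod $M$ | add $y$ |
| − | $m_A$ | $r+y$ mod $M$ | drop $y$ elements and subtract $y$ |
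| × | $ym_A$ | $r/y$ mod $M$ | multiply by $y$ |
| div | $m_A$ | $x+y(r-z)$ mod $yM$ | apply div $y$ |

In the first three rows, the new $a,d$ are at most $2h_A(M)h_B(M)$. In the last, they are at most $h_A(yM)\le h_v(M)$. The cost at $A$ is at most $(W+1)M(s+1)$.

***Both children are free*** We show that $v$ is free with $m_v=m_Am_B$.

For +, (S) is inherited because $x,y\le z$. For (D), add the first element of the ray of $B$ for $y$ mod $M$ to the ray of $A$ for $r-y$ mod $M$.

For ×, (S) is inherited if $z>0$. If $z=0$, keep a child with value zero, and give the other the first element of a ray for its own modulus. For (D), take $x',y'$ from lemma 5 with moduli $m_A,m_B$. Multiply the ray of $A$ for $x'$ mod $M$ by the element of index 1 in the ray of $B$ for $y'$ mod $M$. That element is positive and costs $2M$.

For both + and ×, the new $a,d$ are at most $2h_A(M)h_B(M)$.

For −, div and mod, we show that $v$ yields *every* $t\ge0$ with $t\equiv z\pmod{m_v}$ at cost $t+1$. This gives (S), and gives (D) with $0\le a<M$ and $d=M$.

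Call the rays of $A$ and $B$ for $x$ and $y$ mod $m_v$ their *base rays*. Their first elements and differences are at most $H$, and index $s$ costs at most $W(s+1)$. Write $b+d\mathbb N$ for the base ray of $B$.

- *Subtraction.* We have $m_A\mid d$ and $t+b\equiv x\pmod{m_A}$. Let $x'$ have index $t+b$ in the ray of $A$ for $t+b$ mod $d$. It costs at most $H(H+1)(t+1)$, and
$$t+b\le x'\le(HW)^\ell(H+1)(t+1).$$
Then $x'-t$ is in the base ray of $B$, with index at most $x'$. It costs at most $W(x'+1)\le W^{2\ell^2+3\ell+3}(t+1)$.

- *Division.* Let $y'$ have index $H+1$ in the base ray of $B$. Then $H<y'\le H(H+2)$, and $y'$ costs at most $W(H+2)$. The interval $[ty',(t+1)y')$ contains an element of the base ray of $A$, which costs at most $WH(H+2)(t+1)$.

- *Remainder.* Let $y'$ have index $t+1$ in the base ray of $B$. Then $t<y'\le2H(t+1)$, and $y'$ costs at most $2W(t+1)$. The number $\gcd(y',m_A)=\gcd(y,m_A)$ divides both $x-z$ and $z-t$. So some $r$ satisfies $r\equiv x\pmod{m_A}$ and $r\equiv t\pmod{y'}$. The first element of the ray of $A$ for $r$ mod $m_Ay'$ has remainder $t$ modulo $y'$, and costs at most $2WH(t+1)$.

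All these costs are at most $Q(t+1)$, which completes the induction. At the root, (S) is the stated bound.

The bound has polynomially many bits, as do all intermediate values of an evaluation satisfying it. Membership is therefore in NP. For hardness, the expression $((\mathit{rand}\%2)+1)/2$ denotes $\{0,1\}$, and linear combinations of copies of it express subset sum. □

## 7. Related Work

***Constructive Galois connections*** The interpreter is Cousot's [2], and its constructive formulation is due to Darais and Van Horn [4, 5]. Ranzato [15] identifies unordered constructive connections with partitioning Galois connections, and ordered ones into complete lattices with classical connections. Theorems 2 and 3 show that allowing posets that are not complete lattices gives countable domains strictly more precision.

***Complete domains and set-based analysis*** Complete refinements of abstract domains are studied by Giacobazzi, Ranzato and Scozzari [6], and forward complete shells by Ranzato and Tapparo [16]. These constructions do not guarantee an effective result. Ignoring dependencies between variables is the principle of set-based analysis [3, 8], and representing arithmetic values by symbolic terms appears in Heintze's work [8]. The new content of theorem 2 is that such terms can be queried exactly. Congruence analysis is due to Granger [7]. We know of no earlier universality result for it like theorem 1.

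***Integer circuits and search bounds*** Membership for circuits over sets of numbers is studied by McKenzie and Wagner [13], by Travers over ℤ [19], and by Sacher with exact division [17]. Their complement-free circuits denote finite sets, whereas our terms combine infinite inputs with subtraction. Böttcher and Fukshansky [1] give search bounds for classes of multilinear forms satisfying coprimality conditions. Theorem 4 instead requires each unknown to occur once, and allows arbitrary constants, sign restrictions, division and remainder. Lipshitz's decision procedure for addition and divisibility [11] is an earlier reduction of an unbounded integer problem to local conditions.

***Equations over sets*** Simulating computations by positional notation in set equations is a technique of Jeż and Okhotin, whose universality results for least solutions use union, intersection and addition [9]. Section 4 has no intersection, and uses the product (2) with the argument against carries in its place. The passage from inseparable sets to PA degrees is standard [10, 18].

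***Future directions*** We have not determined the complexity of theorem 1 for general terms. Our results also do not cover the freedom to split the inputs into finitely many arbitrary cases, which the lifting to sets of abstract environments in [4] permits. That question leads to Ramsey theory. For example, Schur's theorem shows that no finite instance verifies $x+x-x\ne0$ for all positive $x$, however the input is split.

## 8. Conclusions

For the integer operators of the generic abstract interpreter, the cost of effectiveness depends on loops. On loop-free analyses, constants, signs and residues exclude every result that any value abstraction excludes, and one effective constructive Galois connection attains this limit. On loops, even test-free ones, finite classical abstractions can prove more than every effective instance. Matching them requires exactly an oracle of PA degree.
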